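\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Def}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[Investment cycles]{Investment cycles under the $\alpha$-maxmin mean-variance criterion and stochastic volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies long-horizon investment in the reinsurance-investment model of Guan, Liang and Song, where the agents have $\alpha$-maxmin mean-variance preferences and the stock follows Heston's model. We work with deterministic strategies and affine priors, and require the strategy and both extreme priors to be subgame perfect. For $\alpha=1$ and imperfect correlation, we prove a turnpike theorem: if the equilibrium exists for all horizons, the compounded stock position converges as the horizon grows. This theorem cannot be extended to any $\alpha\in(1/2,1)$. For every such $\alpha$ we construct an open set of constant parameters, with small positive correlation and small risk aversion, for which the equilibrium exists and is unique at every horizon, and the position approaches a nonconstant periodic function of the horizon. We determine the period and the amplitude asymptotically. The amplitude can be an arbitrarily large multiple of the myopic position, so that the agent sells short in every cycle although the risk premium is positive. As a consequence, the position at a large horizon $T$ can change sign at least $cT$ times as a function of the ambiguity attitude or of either level of ambiguity.
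\end{abstract}
\maketitle

\section{Introduction}
The dependence of the hedging demand on the horizon is a basic question in portfolio choice. In Heston's model the usual answer is simple. For power utility (\cite{Kraft}) and for the time-consistent mean-variance criterion (\cite{BC}), the hedging demand is governed by one autonomous scalar equation. Up to discounting it is therefore monotone in the horizon. Explosion at a finite horizon is known from \cite{KO}, and convergence to a long-run portfolio is the subject of turnpike theorems such as those of \cite{GKRX}.

Ambiguity makes the equations multidimensional. \cite{Pun} and \cite{HPW} define robust equilibria for time-inconsistent criteria. \cite{YHPW} and \cite{GLX} treat the worst-case mean-variance criterion with stochastic volatility and give sufficient conditions for the solvability of the resulting coupled Riccati equations. The $\alpha$-maxmin preferences of \cite{GMM} put weight $\alpha$ on the worst case and $1-\alpha$ on the best case. Their mean-variance version is due to \cite{LLX}, who assume constant volatility.

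The closest work is \cite{GLS}, which combines this criterion with Heston's model in a Stackelberg game between an insurer and a reinsurer. It proves solvability of its Riccati system under an upper bound on the horizon. Its numerical examples show a stock position that decreases with the ambiguity attitude, the level of ambiguity and the risk aversion. It is natural to hope for a theorem saying that, as long as nothing explodes, the position settles down and is monotone in these parameters. We show that the first hope is justified for $\alpha=1$, and that both fail for every $\alpha\in(1/2,1)$.

Our equilibria consist of a deterministic strategy and two affine priors, all three subgame perfect (Definition~\ref{def}). This is the form of the solution in \cite{GLS}. However, the worst case and the best case need separate value functions, so our system has four equations where that paper has three. Section~\ref{sec:ver} explains the difference.

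Our contributions are the following. (1) For $\alpha=1$ and all parameters with imperfect correlation, either the equilibrium ceases to exist at a finite horizon or the compounded position converges. (2) For every $\alpha\in(1/2,1)$ and all levels of ambiguity, there are markets and risk aversions for which the equilibrium exists at all horizons and the position approaches a limit cycle. The correlation and the risk aversion are small in these examples, and the amplitude can be prescribed up to an arbitrarily small error. (3) In such markets the number of sign changes of the position, as a function of one ambiguity parameter, can grow at least linearly with the horizon. Monotonicity in the risk aversion fails too. To our knowledge, neither the convergence in (1) nor permanent cycles in a constant-coefficient Heston portfolio problem have been established before.

The mechanism in (2) has a counterpart in neuroscience. The two best-case equations are close to a single complex Riccati equation with a feedback through its real part. This is the form of the firing-rate model of \cite{MPR} with the electrical coupling of \cite{PDRDM}, who locate a Hopf bifurcation in it. A local bifurcation does not suffice here. We must follow the one trajectory selected by the terminal condition through large excursions, and show that the worst-case equations do not explode on the way.

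Section 2 describes the market and Section 3 the criterion. Section 4 characterizes the equilibrium. Section 5 contains the turnpike theorem and the cycles, Section 6 the consequences for sensitivity analysis, and Section 7 concludes. The proofs are in the Appendices.

\section{Financial Model}
\subsection{Insurance and financial markets}
Let $W$ and $W_1$ be independent Brownian motions under a reference measure $\mathbb P$. Cash earns interest at the rate $r\ge0$, and the stock satisfies
\begin{align*}
\dif S(t)/S(t)&=(r+\xi Y(t))\dif t+\sqrt{Y(t)}\,\dif W(t),\\
\dif Y(t)&=\kappa(\delta-Y(t))\dif t+\sigma\sqrt{Y(t)}\,\big(\rho\,\dif W(t)+\bar\rho\,\dif W_1(t)\big).
\end{align*}
Here $\xi,\kappa,\delta,\sigma>0$, $2\kappa\delta\ge\sigma^2$, $|\rho|<1$ and $\bar\rho=\sqrt{1-\rho^2}$. The correlation $\rho$ is called $\rho_0$ in \cite{GLS}. An agent with horizon $T$ who holds the amount $\pi(t)$ in the stock has wealth
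\[
\dif X(t)=rX(t)\dif t+\pi(t)\big(\xi Y(t)\dif t+\sqrt{Y(t)}\,\dif W(t)\big).
\]
We describe a strategy by the \emph{compounded position} $p(t)=e^{r(T-t)}\pi(t)$, which is a deterministic, bounded and piecewise continuous function.

In \cite{GLS} each agent also has an insurance business. When the retention, the premium and the distortion of the claims are deterministic, as in the solution given there, the result of this business is independent of $(W,W_1)$ under every prior. Means, variances and penalties then split into an insurance term and an investment term. We study the investment term, so ``the agent'' may be either the insurer or the reinsurer.

\subsection{Ambiguity attitudes}
An \emph{affine prior} is given by a deterministic, bounded and piecewise continuous function $f=(f_0,f_Y)$. The density of the measure $\mathbb Q^f$ is the stochastic exponential of
$-\int\sqrt{Y}\,(f_0\,\dif W+f_Y\,\dif W_1)$.
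We do not impose Novikov's condition on all of $[0,T]$, as \cite{GLS} do, because the density is a martingale without it. Indeed, $\sup_{t\le T}\E[e^{cY(t)}]<\infty$ for small $c>0$. By Jensen's inequality Novikov's condition holds on short intervals, which suffices (\cite{KS}, Corollary 3.5.14).

Under $\mathbb Q^f$ the excess return of the stock is $(\xi-f_0)Y$, and the drift of $Y$ is $\kappa\delta-\kappa_fY$, where
\[
\kappa_f=\kappa+\sigma(\rho f_0+\bar\rho f_Y).
\]

\section{$\alpha$-Robust Investment Problem}
Let $\gamma>0$ be the risk aversion, and let $\beta_0,\beta_Y>0$ be the levels of ambiguity towards equity risk and volatility risk. The worst-case objective $J_+$ and the best-case objective $J_-$ are
\begin{align*}
J_\pm(t,x,y;p,f)={}&\E^f_{t,x,y}[X(T)]-\frac\gamma2\mathrm{Var}^f_{t,x,y}[X(T)]\\
&\pm\E^f_{t,x,y}\int_t^T\Big(\frac{f_0(s)^2}{2\beta_0}+\frac{f_Y(s)^2}{2\beta_Y}\Big)Y(s)\,\dif s.
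\end{align*}
One prior $f_+$ is chosen to minimize $J_+$, another prior $f_-$ is chosen to maximize $J_-$, and the agent maximizes $\alpha J_++\hat\alpha J_-$. Here $\alpha\in[1/2,1]$ and $\hat\alpha=1-\alpha$. When $\alpha=1$, everything with the subscript $-$ is omitted. We write
\[
\mu=2\alpha-1,\qquad \Gamma=\gamma+\mu\beta_0,\qquad B=\beta_0\rho^2+\beta_Y\bar\rho^2,\qquad P_0=\xi/\Gamma .
\]
The number $P_0$ is the myopic position.

\section{Equilibrium Strategy and Verification Theorem}\label{sec:ver}
Because of the variance, the choice of each prior is itself time-inconsistent; see Section 2.1 of \cite{HPW}. Following \cite{BKM} and \cite{Pun}, we read all three optimizations in the subgame perfect sense. This corresponds to optimizing over the priors pointwise in an extended HJB equation, as is done in \cite{GLS}. We make no claim about priors chosen with commitment.

Fix $(t,x,y)$ with $t<T$ and $y>0$. For constants $\tilde p\in\mathbb R$ and $\tilde f\in\mathbb R^2$, let $p^h$ and $f^h_\pm$ equal $\tilde p$ and $\tilde f$ on $[t,t+h)$, and equal $p$ and $f_\pm$ elsewhere. Put
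\[
\mathcal L_\pm(\tilde p,\tilde f)=\lim_{h\downarrow0}\frac{J_\pm(t,x,y;p^h,f^h_\pm)-J_\pm(t,x,y;p,f_\pm)}{h}.
\]

\begin{Def}\label{def}
A continuous triple $(p,f_+,f_-)$ is an equilibrium if, for all such $(t,x,y)$,
\begin{enumerate}
\item $\mathcal L_+(p(t),\tilde f)\ge0\ge\mathcal L_-(p(t),\tilde f)$ for all $\tilde f$;
\item $\alpha\inf_{\tilde f}\mathcal L_+(\tilde p,\tilde f)+\hat\alpha\sup_{\tilde f}\mathcal L_-(\tilde p,\tilde f)\le0$ for all $\tilde p$.
\end{enumerate}
\end{Def}

Let a dot denote the derivative in $\tau=T-t$, and consider the Riccati system
\begin{equation}\label{ric}
\begin{split}
\dot A_\pm={}&-\kappa A_\pm+\xi P-\frac\gamma2\big(P^2+2\rho\sigma PH_\pm+\sigma^2H_\pm^2\big)\\
&\mp\frac12\big(\beta_0P^2+2\beta_0\rho\sigma PA_\pm+B\sigma^2A_\pm^2\big),\\
\dot H_\pm={}&-\kappa H_\pm+\xi P\mp\big(\beta_0P^2+\beta_0\rho\sigma P(A_\pm+H_\pm)+B\sigma^2A_\pm H_\pm\big),
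\end{split}
\end{equation}
with $A_\pm(0)=H_\pm(0)=0$ and
\begin{equation}\label{pos}
\Gamma P=\xi-\rho\sigma\big[\beta_0(\alpha A_+-\hat\alpha A_-)+\gamma(\alpha H_++\hat\alpha H_-)\big].
\end{equation}
Let $[0,\tau^*)$ be its maximal interval of existence. The parameters $r$ and $\delta$ do not enter the system.

\begin{theorem}[Verification theorem]\label{thm:ver}
An equilibrium in the sense of Definition~\ref{def} exists if and only if $T<\tau^*$. It is then unique, and its investment strategy is
\[
\pi^*(t)=e^{-r(T-t)}P(T-t).
\]
The priors are $f_\pm=\pm\big(\beta_0(P+\rho\sigma A_\pm),\ \beta_Y\bar\rho\sigma A_\pm\big)$, and $\partial_yJ_\pm=A_\pm$, with the right-hand sides evaluated at $T-t$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ver}.
\end{proof}

Setting $A_+=A_-$ in \eqref{pos} gives the formula for the strategy in Theorem 5.1 of \cite{GLS}, where one value function serves both priors. The verification argument there applies the difference of the two generators to $J_--J_+$, and discards the result because $J_--J_+$ does not depend on $x$. But this function depends on $y$, since $\dot A_-(0)-\dot A_+(0)=\beta_0P_0^2>0$, and the two priors in general give $Y$ different drifts. Both slopes must therefore be kept. Our results concern \eqref{ric}, and not the three-equation system printed in that paper.

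\section{Equilibrium Strategies over Long Horizons}
\subsection{Turnpike for the worst-case criterion}
\begin{theorem}\label{thm:turn}
Let $\alpha=1$ and $|\rho|<1$. If $\tau^*=\infty$, then $A_+(\tau)$, $H_+(\tau)$ and $P(\tau)$ have finite limits as $\tau\to\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:turn}.
\end{proof}

\subsection{Cycles for the $\alpha$-maxmin criterion}
Define
\begin{equation}\label{omM}
\omega^2=\frac{2\Gamma+\beta_0}{B}-\Big(\frac{\kappa\Gamma}{\sigma\xi B}\Big)^2,\qquad
M=\Big(\frac{\hat\alpha\beta_0\rho\,\omega}{\Gamma}\Big)^2\sqrt{\frac B\gamma}.
\end{equation}
These two numbers will determine the frequency and the amplitude of the cycle.

\begin{Assumption}\label{ass}
We have $\rho>0$ and $\omega^2>0$, and we take $\omega>0$. For a given $K>1$, each of the numbers
\[
\mu,\quad\hat\alpha,\quad\beta_0,\quad\beta_Y,\quad\omega\ln(1/\rho),\quad M
\]
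lies in $(1/K,K)$.
\end{Assumption}

\begin{theorem}\label{thm:cycle}
For every $K>1$ there is $\rho_K>0$ such that the following holds under Assumption~\ref{ass} when $\rho<\rho_K$.
\begin{enumerate}
\item We have $\tau^*=\infty$, and the solution of \eqref{ric} is bounded.
\item There is a nonconstant periodic function $P^*$ such that $P(\tau)-P^*(\tau)\to0$ exponentially as $\tau\to\infty$.
\item The extreme values and the least period $L$ of $P^*$ satisfy
\[
\frac{\max P^*}{P_0}=1+M+o(1),\qquad \frac{\min P^*}{P_0}=1-M+o(1),
\]
\[
L=(1+o(1))\frac{2\pi\Gamma}{\sigma\xi B\omega},
\]
where $o(1)\to0$ as $\rho\downarrow0$, uniformly under Assumption~\ref{ass}.
\item If $\alpha$ is replaced by $1$ and all other model parameters are kept, then $\tau^*=\infty$ and $P$ converges.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cycle}.
\end{proof}

The hypotheses define an open set of parameters, and they are met as follows. Take any $\alpha\in(1/2,1)$ and any $\beta_0,\beta_Y,\sigma,\xi,M>0$. For small $\rho>0$, put $\omega=1/\ln(1/\rho)$. Since $\gamma\mapsto\Gamma^2\sqrt\gamma$ increases from $0$ to $\infty$, the second equation of \eqref{omM} determines $\gamma$. The first equation then determines $\kappa$, and we take any $\delta>\sigma^2/(2\kappa)$. As $\rho\downarrow0$,
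\begin{equation}\label{family}
\gamma\asymp\frac{\rho^4}{\ln^4(1/\rho)},\qquad
\kappa\to\frac{\sigma\xi}{\mu}\sqrt{\frac{(1+2\mu)\beta_Y}{\beta_0}} .
\end{equation}
The two theorems thus give the exact range of the turnpike property within $(1/2,1]$.

\begin{corollary}
Fix $\alpha\in(1/2,1]$ and $\beta_0,\beta_Y,\sigma,\xi>0$. The position $P(\tau)$ converges for all $(\kappa,\rho,\gamma)$ with $|\rho|<1$ and $\tau^*=\infty$ if and only if $\alpha=1$.
\end{corollary}

If $M>1$ is fixed and $\rho$ is small, the agent sells short in every cycle. This is in contrast with the case $\rho=0$, where $P\equiv P_0$. The large positions come in bursts: outside a fraction $o(1)$ of each period, $P^*/P_0$ is close to $1$.

The cycle arises as follows. If $\rho=\gamma=0$ and $\omega^2>0$, the slope $A_-$ is a shifted tangent function and explodes. A small risk aversion moves the complex variable $A_-+i\sqrt{\gamma/B}\,H_-$ off the real axis, so that it passes around the pole and returns. Risk aversion damps this rotation, while the hedging demand amplifies it when $\rho>0$. The two effects balance on the periodic orbit.

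\section{Sensitivity Analysis}
The period of the cycle depends on the ambiguity parameters. At a long horizon, a small change in one of them therefore shifts the phase by many turns. This rules out a general theorem of monotonicity.

\begin{theorem}\label{thm:sens}
Fix $\alpha\in(1/2,1)$ and $\beta_0,\beta_Y,\sigma,\xi>0$.
\begin{enumerate}
\item Let $\vartheta$ be one of the parameters $\alpha,\beta_0,\beta_Y$. There are $\kappa,\rho,\gamma,c>0$ and an interval $\mathcal I$ containing the given value of $\vartheta$ such that $\tau^*=\infty$ for all $\vartheta\in\mathcal I$, and for all large $T$ the function $\vartheta\mapsto\pi^*(0)$ changes sign at least $cT$ times on $\mathcal I$.
\item There are $\kappa,\rho>0$ and two risk aversions $\gamma_1<\gamma_2$, both with $\tau^*=\infty$, such that the two positions $\pi^*(0)$ are positive for all large $T$, and their difference takes both signs at arbitrarily large $T$.
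\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sens}.
\end{proof}

\section{Conclusion}
For subgame perfect equilibria with deterministic strategies and affine priors, the worst-case mean-variance investor in an incomplete Heston market has a turnpike whenever the equilibrium exists at all horizons. Any weight in $(0,1/2)$ on the best case can destroy it. The position may then cycle forever with a large amplitude, and it need not be monotone in any of $\alpha$, $\beta_0$, $\beta_Y$ and $\gamma$. Our examples use small positive correlation and small risk aversion, and they are not calibrated to data. We do not know whether cycles occur for $\alpha=1/2$ or for $\rho<0$.

\appendix
\section{Proof of Theorem \ref{thm:ver}}\label{app:ver}
Define
\begin{align*}
\mathcal F_\pm(p,f;A,H)={}&-\kappa_fA+p(\xi-f_0)-\frac\gamma2\big(p^2+2\rho\sigma pH+\sigma^2H^2\big)\\
&\pm\Big(\frac{f_0^2}{2\beta_0}+\frac{f_Y^2}{2\beta_Y}\Big).
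\end{align*}
Given a strategy $p$ and a prior $f$, let $H$ and then $A$ solve the linear equations
\begin{equation}\label{lin}
-\frac{\dif H}{\dif t}=-\kappa_fH+p(\xi-f_0),\qquad-\frac{\dif A}{\dif t}=\mathcal F_\pm(p,f;A,H),
\end{equation}
with $A(T)=H(T)=0$. The coefficients of $Y$ have linear growth under $\mathbb Q^f$, so $Y$ has finite moments. By It\^o's formula,
$e^{r(T-s)}X(s)+H(s)Y(s)+\kappa\delta\int_s^TH$
is a square-integrable $\mathbb Q^f$-martingale with terminal value $X(T)$. Hence
\[
\mathrm{Var}^f_{t,x,y}[X(T)]=\E^f_{t,x,y}\int_t^T\big(p^2+2\rho\sigma pH+\sigma^2H^2\big)Y\dif s .
\]
It follows that $J_\pm=e^{r(T-t)}x+\E^f_{t,x,y}\int_t^T(\mathcal F_\pm+\kappa_fA)Y\dif s$. Applying It\^o's formula to $AY$ gives
\[
J_\pm=e^{r(T-t)}x+A(t)y+\kappa\delta\int_t^TA(s)\dif s .
\]

Now let $(p,f_+,f_-)$ be continuous, and let $(A_\pm,H_\pm)$ be the corresponding solutions of \eqref{lin}. A perturbation on $[t,t+h)$ leaves them unchanged after $t+h$ and changes them by $O(h)$ on $[t,t+h]$. Therefore
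\[
\mathcal L_\pm(\tilde p,\tilde f)=y\big[\mathcal F_\pm(\tilde p,\tilde f;A_\pm,H_\pm)-\mathcal F_\pm(p,f_\pm;A_\pm,H_\pm)\big],
\]
with all functions evaluated at $t$. In the variable $\tilde f$, the function $\mathcal F_+$ is strictly convex and $\mathcal F_-$ is strictly concave. Their extrema are attained at
\[
\tilde f=\pm\big(\beta_0(\tilde p+\rho\sigma A_\pm),\ \beta_Y\bar\rho\sigma A_\pm\big).
\]
The extreme value $\Psi_\pm(\tilde p)$ is the right-hand side of the first equation of \eqref{ric}, with $\tilde p$ in place of $P$.

Condition (1) of Definition~\ref{def} is thus equivalent to the stated formula for $f_\pm$, with $p$ in place of $P$. Given (1), condition (2) says that $p(t)$ maximizes $\alpha\Psi_++\hat\alpha\Psi_-$. This is a quadratic function with second derivative $-\Gamma<0$, and its maximizer is given by \eqref{pos}. After these substitutions and time reversal, \eqref{lin} becomes \eqref{ric}. So equilibria correspond exactly to solutions of \eqref{ric} on $[0,T]$. Such a solution is unique, and it exists precisely when $T<\tau^*$. \qed

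\section{Proof of Theorem \ref{thm:turn}}\label{app:turn}
Write $(A,H)=(A_+,H_+)$. Replacing $(A,H,\tau,\kappa)$ by $(\sigma A,\sigma H,\sigma\tau,\kappa/\sigma)$, we may assume $\sigma=1$. Define the affine functions
\[
v=P+\rho H=\frac{\xi+\rho\beta_0(H-A)}\Gamma,\qquad \ell=\kappa+\rho\xi+\beta_Y\bar\rho^2A.
\]
Using $\xi=\Gamma P+\rho\beta_0A+\rho\gamma H$, we can write \eqref{ric} as
\[
\dot A=F:=-\kappa A+\frac\Gamma2P^2-\frac B2A^2-\frac\gamma2H^2,\qquad \dot H=G:=\gamma v^2-\ell H.
\]
The partial derivatives are
\begin{equation}\label{jac}
\begin{aligned}
F_A&=\gamma\rho v-\ell,& F_H&=-\gamma(\rho v+\bar\rho^2H),\\
G_A&=-\tfrac{2\gamma\beta_0}{\Gamma}\rho v-\beta_Y\bar\rho^2H,\qquad& G_H&=\tfrac{2\gamma\beta_0}{\Gamma}\rho v-\ell .
\end{aligned}
\end{equation}
We first exclude cycles by a variant of Dulac's criterion. The weighted divergence need not have a sign, but its integral over the inside of a cycle does.

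\begin{lemma}\label{lem:nocycle}
There is no oriented simple closed curve in $\{H>0\}$ that consists of finitely many orbits and rest points, with every orbit traversed in the direction of the flow.
\end{lemma}
\begin{proof}
Suppose there is one, and let $\Omega$ be its interior. By \eqref{jac},
\begin{equation}\label{div}
\operatorname{div}\big(H^{-2}(F,G)\big)=\gamma\Big(1+\frac{2\beta_0}\Gamma\Big)\frac{\rho v}{H^2}-\frac{2\gamma v^2}{H^3}.
\end{equation}
The flow maps $\Omega$ onto itself. By Liouville's formula for the measure $H^{-2}\dif A\,\dif H$, the integral of \eqref{div} over $\Omega$ is zero. As $v\not\equiv0$, we reach a contradiction once we show that
\begin{equation}\label{chord}
\iint_\Omega\rho vH^{-2}\,\dif A\,\dif H\le0 .
\end{equation}

Draw $A$ horizontally and $H$ vertically. A chord is a component of the intersection of $\Omega$ with a line. Suppose first that the curve runs counterclockwise. Then $G\ge0$ at the right end of each horizontal chord, and $G\le0$ at its left end. Since $G$ is quadratic, $G_A\ge0$ at the midpoint, and so $\rho v\le0$ there by \eqref{jac}. As $\rho v$ is affine and $H$ is constant on the chord, the integral of $\rho vH^{-2}$ along it is nonpositive.

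Suppose next that the curve runs clockwise. Then $F\ge0$ at the top of each vertical chord, and $F\le0$ at its bottom. So $F_H\ge0$ at the midpoint, and again $\rho v\le0$ there. Along the chord, $\rho v$ is affine with slope $\rho^2\beta_0/\Gamma\ge0$, while $H^{-2}$ decreases. Pairing points that are symmetric about the midpoint shows that the integral of $\rho vH^{-2}$ is nonpositive. In both cases Fubini's theorem gives \eqref{chord}.
\end{proof}

Now let $\tau^*=\infty$. The rest of the proof has three steps.

\emph{Step 1: the solution is bounded.} The equation $\dot H=\gamma v^2-\ell H$ gives $H\ge0$. By the Cauchy--Schwarz inequality, $(\beta_0A+\gamma H)^2\le\Gamma(\beta_0A^2+\gamma H^2)$. So the quadratic part of $F$ is at most $-\frac12\bar\rho^2(\beta_YA^2+\gamma H^2)$, and
\[
\dot A\le C-c(A^2+H^2)
\]
for some $c,C>0$. Thus $A$ is bounded above. It is also bounded below, since it would otherwise reach $-\infty$ in finite time. Integrating the inequality shows that $\int_\tau^{\tau+1}H^2$ is bounded uniformly in $\tau$. In particular, every unit interval contains a point where $H$ is below a fixed constant. Since $\frac{\dif}{\dif\tau}\ln(1+H)\le C'(1+H)$, it follows that $H$ is bounded.

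\emph{Step 2: the limit set lies in $\{H>0\}$.} Let $\Lambda\subset\{H\ge0\}$ be the set of limit points of the solution as $\tau\to\infty$. It is compact, connected and invariant. Suppose that it contains a point with $H=0$. By variation of constants in $\dot H=\gamma v^2-\ell H$, we have $H=v=0$ along the whole backward orbit of this point. At most one point satisfies these two equations, so it is a rest point. There $P=0$ and $A\ne0$, and $F=0$ gives $BA=-2\kappa$. Hence $F_A=-\kappa-BA=\kappa$, and by \eqref{jac} the Jacobian is $\kappa$ times the identity. Such a repelling point is not a limit point of any other orbit, which is a contradiction.

\emph{Step 3: the limit set is one point.} Since $F(0,0)>0$, the set $\{F=0\}$ is an ellipse. On the axis $H=0$, the function $F$ changes sign, whereas $G$ is nonnegative and not identically zero. So $G$ is not a multiple of $F$, and by B\'ezout's theorem there are at most four rest points. By the Poincar\'e--Bendixson theorem (\cite{Teschl}, Theorem 7.16), $\Lambda$ is a rest point, a periodic orbit, or a union of rest points and orbits that converge to rest points in both time directions.

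Lemma~\ref{lem:nocycle} excludes a periodic orbit. In the third case, take a rest point $e\in\Lambda$ and a small closed disc around it that contains no other rest point and does not contain $\Lambda$. Infinitely often, the solution comes arbitrarily close to $e$ and then leaves the disc. The exit points accumulate at a point of $\Lambda$ whose backward orbit stays in the disc, and so converges to $e$. Thus every rest point in $\Lambda$ has an outgoing orbit in $\Lambda$. Following these orbits until a rest point is repeated produces a curve excluded by Lemma~\ref{lem:nocycle}. Hence $\Lambda$ is a single point. \qed

\section{Proof of Theorem \ref{thm:cycle}}\label{app:cycle}
We use the following theorem of \cite{EH}. If $\mathcal U\subset\mathbb C^n$ is bounded, open and connected, and a holomorphic map sends $\mathcal U$ into a compact subset of $\mathcal U$, then the map has a unique fixed point, and every sequence of iterates converges to it at a geometric rate. We apply it to a complexified return map, which spares us all estimates of derivatives.

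Throughout, constants depend only on $K$, and $\rho$ is sufficiently small. We write $\tO(x)$ for a quantity of modulus at most $C\omega^{-C}x$. Since $1/\omega\asymp\ln(1/\rho)$, we have $\omega=o(1)$ and $\tO(\rho^c)=o(1)$ for every $c>0$.

\subsection*{Step 1: normalization}
Put
\[
\eps=\sqrt{\gamma/B},\quad b=\frac{\beta_0}B,\quad\nu=\frac\Gamma B=\mu b+\eps^2,\quad k=\frac{\kappa\nu}{\sigma\xi},\quad g=\frac{\hat\alpha b}\nu,\quad\chi=\nu+b.
\]
Then $\omega^2=2\nu+b-k^2$ and $M=g^2\rho^2\omega^2/\eps$. As $g\le1/\mu$, we have $\eps=O(\rho^2\omega^2)$. Let
\[
m=\sqrt{k^2+2\nu-b}=\sqrt{4\nu-\omega^2}.
\]
The numbers $b,\nu,k,g,\chi,m$ are bounded above and bounded away from zero.

Set $q=P/P_0=1+d$, $a_\pm=\sigma A_\pm/P_0$ and $w_\pm=\eps\sigma H_\pm/P_0$. Let a prime denote the derivative in $s=\sigma BP_0\tau$. Equations \eqref{ric} and \eqref{pos} become
\begin{align*}
a_\pm'&=-ka_\pm+\nu q-\tfrac12(\eps^2q^2+2\eps\rho qw_\pm+w_\pm^2)\mp\tfrac12(bq^2+2b\rho qa_\pm+a_\pm^2),\\
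w_\pm'&=-kw_\pm+\eps\nu q\mp(\eps bq^2+\eps b\rho qa_\pm+b\rho qw_\pm+a_\pm w_\pm),\\
d&=\frac\rho\nu\big[b(\hat\alpha a_--\alpha a_+)-\eps(\alpha w_++\hat\alpha w_-)\big].
\end{align*}
For the best case, let $u=a_--k$ and $z=u+iw_-$. Then
\begin{equation}\label{z}
z'=\tfrac12(z^2+\omega^2)+b\rho qz+R+iI,
\end{equation}
where
\[
R=\chi d+\tfrac b2d^2+bk\rho q-\eps\rho qw_--\tfrac12\eps^2q^2,\qquad I=\eps q\big(\nu+bq+b\rho(u+k)\big).
\]
For the worst case, let $V_{1,2}=a_+\pm w_++k-m$ and $|V|=\max(|V_1|,|V_2|)$. Then
\begin{equation}\label{V}
V_j'=-(m+\tfrac12V_j)V_j+Q_j,
\end{equation}
where
\begin{align*}
Q_{1,2}={}&(\nu-b)d-\tfrac b2d^2-b\rho q(a_+\pm w_+)-\eps\rho qw_+\\
&-\tfrac12\eps^2q^2\pm\eps q(\nu-bq-b\rho a_+).
\end{align*}
The initial values are $z=-k$ and $V_1=V_2=k-m$.

\subsection*{Step 2: the phase as independent variable}
Write $z=\omega\tan(\theta+i\eta)$, that is,
\begin{equation}\label{uw}
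u=\frac{\omega\sin\theta\cos\theta}{D},\qquad w_-=\frac{\omega\sinh\eta\cosh\eta}{D},\qquad D=\cos^2\theta+\sinh^2\eta .
\end{equation}
We have $\cos^2(\theta+i\eta)=c_1+ic_2$, where
\[
c_1=\cos^2\theta\cosh^2\eta-\sin^2\theta\sinh^2\eta,\qquad c_2=-\tfrac12\sin2\theta\sinh2\eta .
\]
Multiplying \eqref{z} by $(c_1+ic_2)/\omega$ gives
\begin{equation}\label{polar}
\begin{split}
\theta'&=\frac\omega2+\frac{b\rho q}2\sin2\theta\cosh2\eta+\frac{Rc_1-Ic_2}\omega,\\
\eta'&=\frac{b\rho q}2\cos2\theta\sinh2\eta+\frac{Rc_2+Ic_1}\omega .
\end{split}
\end{equation}
Through \eqref{uw}, the right-hand sides of \eqref{V} and \eqref{polar} are $\pi$-periodic in $\theta$ and holomorphic in $(\eta,V_1,V_2)$ wherever $D\ne0$. We keep $\theta$ real and allow complex $(\eta,V)$ in the region
\begin{equation}\label{region}
|\Im\eta|\le|\Re\eta|,\qquad|\eta|\le\rho,\qquad|V|\le k+m,\qquad N:=|\cos\theta|+|\eta|>0.
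\end{equation}

In this region $\Re\eta^2\ge0$, so $|\cos^2\theta+\eta^2|\ge N^2/4$ and $|D|\ge N^2/5$. Also $N\le2$. Hence
\[
|u|+|w_-|\le C\omega/N,\quad |c_1|\le CN^2,\quad |c_2|\le C|\eta|N,\quad|\sin2\theta|\le2N.
\]
With $d_0=b(k-\alpha m)/\nu$, we get
\begin{equation}\label{d}
\begin{gathered}
d=\rho(gu+d_0)+O(\rho|V|+\rho^3/N),\\
|d|\le C\rho(1+\omega/N)=O(\rho/N).
\end{gathered}
\end{equation}
With $r_0=\chi d_0+bk$, it follows that
\begin{gather*}
R=\rho(\chi gu+r_0)+O(\rho|V|+\rho^2/N^2),\qquad I=\eps\chi+O(\eps\rho/N^2),\\
|Q_j|\le C(\rho+|d|+|d|^2)=O(\rho/N+\rho^2\omega^2/N^2).
\end{gather*}
The first equation of \eqref{polar} now yields
\begin{equation}\label{speed}
\theta'=\frac\omega2\big(1+\tO(\rho)\big).
\end{equation}

For the second equation we use $c_1=\cos^2\theta+O(\rho^2)$, $c_2=-\eta\sin2\theta\,(1+O(\rho^2))$ and
\[
\frac{u\sin2\theta}\omega=2\sin^2\theta\Big(1-\frac{\sinh^2\eta}D\Big)=2\sin^2\theta+O(\rho/N).
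\]
They give
\[
\eta'=\rho\eta\Big(b\cos2\theta-\frac{r_0}\omega\sin2\theta-2\chi g\sin^2\theta\Big)+\frac{\eps\chi}\omega\cos^2\theta+\tO\Big(\rho|\eta||V|+\frac{\rho^3}N\Big).
\]
The two explicit terms are $\tO(\rho^2)$. Dividing by \eqref{speed}, we therefore obtain
\begin{align}
\frac{\dif\eta}{\dif\theta}&=\psi(\theta)\eta+\frac{2\Delta}\pi\cos^2\theta+\tO\Big(\rho|\eta||V|+\frac{\rho^3}N\Big),\label{eta}\\
\frac{\dif V_j}{\dif\theta}&=-\frac{2+o(1)}\omega\Big(m+\frac{V_j}2\Big)V_j+O\Big(\frac{\rho}{\omega N}+\frac{\rho^2\omega}{N^2}\Big).\label{Vth}
\end{align}
Here $\psi$ is a function of $\theta$ alone, with $\psi=\tO(\rho)$ and $\int_0^\pi\psi\,\dif\theta=-\lambda$, and
\[
\lambda=\frac{2\pi\chi g\rho}\omega=o(1),\qquad \Delta=\frac{\pi\chi\eps}{\omega^2}\asymp\rho^2 .
\]
We also put
\[
\eta^*=\frac\Delta\lambda=\frac{g\rho\omega}{2M}\asymp\rho\omega .
\]

\subsection*{Step 3: the return map}
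Define
\begin{align*}
\Sigma&=\big\{\eta\in\mathbb C:\ |\Im\eta|<\tfrac12\Re\eta,\ \ \Delta/4<\Re\eta<2\eta^*\big\},\\
\mathcal U&=\big\{(\eta,V)\in\Sigma\times\mathbb C^2:\ |V|<m/8,\ \ |\eta||V|<\rho^{3/2}\big\}.
\end{align*}
The set $\Sigma$ is convex, and $\mathcal U$ is bounded, open and connected.

\begin{lemma}\label{lem:return}
The solution of \eqref{eta}--\eqref{Vth} that starts at $(\eta^0,V^0)\in\mathcal U$ when $\theta=0$ exists on $[0,\pi]$ and stays in \eqref{region}. On this interval $|\eta|\ge|\eta^0|/2$ and $\eta-\eta^0=\tO(\rho^2)$. Moreover,
\begin{equation}\label{return}
\eta(\pi)=(1-\lambda)\eta^0+\lambda\eta^*+\tO(\rho^{5/2}).
\end{equation}
The map $\Phi(\eta^0,V^0)=(\eta(\pi),V(\pi))$ is holomorphic and sends $\mathcal U$ into a compact subset of $\mathcal U$.
\end{lemma}
\begin{proof}
Consider the largest initial subinterval of $[0,\pi]$ on which
\begin{equation}\label{boot}
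\Big|\eta(\theta)-\eta^0-\frac{2\Delta}\pi\int_0^\theta\cos^2t\,\dif t\Big|\le\frac{|\eta^0|}{10},\qquad|V(\theta)|\le\frac m2 .
\end{equation}
There $|\Im\eta|<\Re\eta$ and $|\eta^0|/2\le|\eta|\le6|\eta^0|=o(\rho)$, so \eqref{region} holds. Since $N\ge|\cos\theta|+|\eta^0|/2$ and $|\eta^0|\ge\Delta/4$, the integrals over this subinterval satisfy
\[
\int\frac{\dif\theta}N\le C\ln\frac1\rho,\qquad\int\frac{\dif\theta}{N^2}\le\frac C{|\eta^0|}.
\]
The coefficient of $V_j$ in \eqref{Vth} has real part at most $-m/\omega$. By variation of constants,
\begin{equation}\label{kick}
|V(\theta)|\le e^{-m\theta/\omega}|V^0|+\tO(\rho)+\frac{C\rho^2\omega}{|\eta^0|}.
\end{equation}
The last term is $O(\omega)=o(1)$. This is the estimate that prevents the worst-case equations from exploding.

By \eqref{kick}, $|V|\le m/8+o(1)$ and $|\eta||V|=O(\rho^{3/2})$. So the error term in \eqref{eta} has integral $\tO(\rho^{5/2})=o(|\eta^0|)$. Also $\psi\eta=\tO(\rho|\eta^0|)$. Both inequalities in \eqref{boot} are therefore strict, and the subinterval is all of $[0,\pi]$.

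The same estimates give $\eta-\eta^0=\tO(\rho^2)$. Hence $\int_0^\pi\psi\eta\,\dif\theta=-\lambda\eta^0+\tO(\rho^3)$, and integrating \eqref{eta} gives \eqref{return}.

The set $\Sigma$ contains the disc of radius $\eta^*/3$ around $\eta^*$. By convexity it contains the disc of radius $\lambda\eta^*/3=\Delta/3$ around $(1-\lambda)\eta^0+\lambda\eta^*$. The error in \eqref{return} is $o(\Delta)$, so $\eta(\pi)$ has distance at least $\Delta/4$ from the complement of $\Sigma$. By \eqref{kick}, $|V(\pi)|=o(1)$ and $|\eta(\pi)||V(\pi)|=o(\rho^{3/2})$. Thus $\Phi(\mathcal U)$ lies in a compact subset of $\mathcal U$. Finally, $\Phi$ is holomorphic because the differential equations are holomorphic in $(\eta,V)$.
\end{proof}

By the theorem of Earle and Hamilton, $\Phi$ has a fixed point that attracts all of $\mathcal U$ at a geometric rate. The fixed point is real, since $\Phi$ preserves real points and $(\eta^*,0)\in\mathcal U$.

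\subsection*{Step 4: the equilibrium trajectory enters $\mathcal U$}
This trajectory is real. It starts at $\theta_0=-\arctan(k/\omega)$ with $\eta=0$ and $V_j=k-m$. For $\theta\in[\theta_0,0]$ we have $N\ge\cos\theta_0\ge c\omega$. So $Q_j=\tO(\rho)$ as long as \eqref{region} holds.

By \eqref{V}, $V_j'>0$ at $V_j=-m$ and $V_j'<0$ at $V_j=k$. Hence $V_j$ stays in $[-m,k]$, where $m+V_j/2\ge m/2$. Equation \eqref{eta} reduces to
\[
\frac{\dif\eta}{\dif\theta}=\frac{2\Delta}\pi\cos^2\theta+\tO(\rho|\eta|+\rho^3),
\]
and Gronwall's inequality gives $\eta=O(\rho^2)$. Thus \eqref{region} holds up to $\theta=0$. Since $\theta_0=-\pi/2+o(1)$, the last display and \eqref{Vth} show that at $\theta=0$
\[
\eta=\frac\Delta2(1+o(1)),\qquad |V|\le e^{-c/\omega}|k-m|+\tO(\rho)=o(1).
\]
This point belongs to $\mathcal U$.

\subsection*{Step 5: conclusion}
By Lemma~\ref{lem:return}, the trajectory is defined for all $\theta\ge0$, with $\eta\ge\Delta/8$ and $|V|\le m/2$. By \eqref{speed}, $s\to\infty$ as $\theta\to\infty$. Through \eqref{uw} we obtain a bounded global solution of \eqref{ric}. This proves (1).

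The fixed point of $\Phi$ gives a periodic solution of \eqref{ric}. By \eqref{speed}, one turn takes the time $L_s=(1+o(1))2\pi/\omega$ in the variable $s$. Let $s_n$ be the time at which our trajectory reaches $\theta=n\pi$. The states at the times $s_n$ converge geometrically, and $s_{n+1}-s_n$ is a smooth function of the state at time $s_n$. So $s_n-nL_s$ converges geometrically as well. By smooth dependence on initial data over one turn, the trajectory approaches a time shift of the periodic solution exponentially. Let $P^*$ be the position along this shifted solution.

Since $\lambda\eta^*\asymp\rho^2$, Lemma~\ref{lem:return} gives $\eta=(1+o(1))\eta^*$ along the periodic orbit. By \eqref{uw}, \eqref{d} and $g\rho\omega=2M\eta^*$,
\begin{equation}\label{profile}
q=1+\frac{2M\eta^*\sin\theta\cos\theta}{\cos^2\theta+\sinh^2\eta}+o(1).
\end{equation}
The fraction has modulus at most $M\eta^*/\sinh\eta=M+o(1)$. At $\theta=\arccos(\pm\eta^*)$ it equals $\pm M+o(1)$. This gives the extreme values of $P^*$, and shows that $P^*$ is not constant.

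By \eqref{d}, $|q-1|=O(\sqrt\rho)$ unless $|\cos\theta|\le\sqrt\rho$. The latter holds on a single time interval of length $o(L_s)$ in each turn, so $L_s$ is the least period. As $L=L_s/(\sigma BP_0)$, this proves (2) and (3).

For (4), repeat Step 1 with $\alpha=1$. Now $\nu=b+\eps^2$, and the numbers $k=\kappa\nu/(\sigma\xi)$ and $m=\sqrt{k^2+2\nu-b}$ are again bounded above and bounded away from zero. Only \eqref{V} remains. For $V\in[-m,k]^2$ we have $d=O(\rho)$ and $Q_j=O(\rho)$. As in Step 4, the solution stays in this square. So $\tau^*=\infty$, and Theorem~\ref{thm:turn} applies. \qed

\section{Proof of Theorem \ref{thm:sens}}\label{app:sens}
(1) Take the parameters constructed before \eqref{family}, with $M=5$ and $\omega=\omega_1:=1/\ln(1/\rho)$. The number $\omega^2$ is a smooth function of the model parameters. At $\rho=\gamma=0$ it equals
\[
b\Big[1+2\mu-\frac{\kappa^2\mu^2b}{\sigma^2\xi^2}\Big],\qquad b=\frac{\beta_0}{\beta_Y}.
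\]
The bracket vanishes at the limit in \eqref{family}. There the derivatives of $\omega^2$ in $\mu$ and in $b$ are $-2b(1+\mu)/\mu$ and $-(1+2\mu)$. So $\partial\omega^2/\partial\vartheta$ is bounded away from zero near the limit.

For small $\rho$ there is thus an interval $\mathcal I$ of length $O(\omega_1^2)$, with the given value of $\vartheta$ as an endpoint, along which $\omega$ moves monotonically from $\omega_1$ to $2\omega_1$. On $\mathcal I$ we have $4\le M\le21$, and Assumption~\ref{ass} holds with one $K$ independent of $\rho$. We fix a sufficiently small $\rho$. Then $\tau^*=\infty$ on $\mathcal I$.

Let $\theta(T,\vartheta)$ be the phase of the equilibrium trajectory at $\tau=T$. It is continuous in $\vartheta$. The factor $\sigma BP_0$ varies on $\mathcal I$ only by $1+o(1)$. By \eqref{speed}, for large $T$ the phase is positive on $\mathcal I$, and its values at the two endpoints differ by at least $c'T$, with $c'>0$ independent of $T$.

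Consider the continuous functions
\[
\Theta_n^\pm(\vartheta)=n\pi+\arccos(\pm\eta^*(\vartheta)),
\]
which satisfy $\Theta_n^+<\Theta_n^-<\Theta_{n+1}^+$. Formula \eqref{profile} holds along the whole trajectory for $\theta\ge0$, and there $0<\eta\le(2+o(1))\eta^*$ by Lemma~\ref{lem:return}. At $\theta=\Theta_n^\pm$ the fraction in \eqref{profile} has the sign $\pm$ and modulus at least $2M/5-o(1)>3/2$. Hence $P>0$ at $\Theta_n^+$ and $P<0$ at $\Theta_n^-$.

As $\vartheta$ runs through $\mathcal I$, the phase $\theta(T,\vartheta)$ meets at least $c'T/\pi-2$ consecutive pairs $\Theta_n^+,\Theta_n^-$, and the first meetings occur in this order. Since $\pi^*(0)=e^{-rT}P(T)$, the claim follows.

(2) Take the same construction with $M=1/2$. Let $\gamma_1$ be its risk aversion and let $\gamma_2=4\gamma_1$. Passing to $\gamma_2$ changes $\omega^2$ by $O(\gamma_1)=o(\omega^2)$, multiplies $P_0$ by $1+o(1)$, and gives $M=1/4+o(1)$. Theorem~\ref{thm:cycle} applies to both values.

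Measured in units of the first myopic position, the lower and upper limits of $P$ are $1/2+o(1)$ and $3/2+o(1)$ for $\gamma_1$. For $\gamma_2$ they are $3/4+o(1)$ and $5/4+o(1)$. So for small $\rho$ both positions are eventually positive, and each exceeds the other at arbitrarily large horizons. \qed

\end{document}
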